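# A (1+ε)-Relaxation from Supermodular Polyhedra for Scheduling with Release Dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex hull of the completion time vectors of $n$ jobs with release dates, scheduled on one machine without preemption. For every $\varepsilon\in(0,1]$ we give a single relaxation whose gap is at most $1+\varepsilon$ for all nonnegative weights. It is a convex hull of supermodular polyhedra, and it is the projection of a time-indexed formulation of size $2^{\tilde O(1/\varepsilon)}n\log n$. With a larger constant depending only on $\varepsilon$, the result holds for any number of identical machines. On some one-machine instances, every formulation with this guarantee has size $2^{\Omega(\varepsilon^{-1/3})}$.

## 1 Introduction

This paper is about linear programming relaxations of $1|r_j|\sum_j w_jC_j$, the problem of sequencing jobs with release dates on one machine, without preemption, so that their total weighted completion time is smallest.

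The set of jobs is $N=\{1,\dots,n\}$, with $n\ge2$. Job $j$ has length $p_j>0$, release date $r_j\ge0$, weight $w_j\ge0$ and completion time $C_j$. We write $p(S)=\sum_{j\in S}p_j$. Let $P$ be the convex hull of the vectors $C$ of all feasible schedules. Since any job can be postponed, $P$ is a polyhedron with recession cone $\mathbb R^n_+$. A polyhedron $K$ is a *$\gamma$-relaxation* of $P$ if
$$\gamma K\subseteq P\subseteq K .$$
For every $w\ge 0$, the minimum over such a $K$ is a lower bound within a factor $\gamma$ of the optimum.

Queyranne [12] proved that, without release dates, $P$ is a supermodular polyhedron in the variables $p_jC_j$. For general release dates, Goemans [8] considered
$$Q=\Big\{C:\ \sum_{j\in S}p_jC_j\ge g(S)\ \text{ for all }S\subseteq N\Big\},$$
where $g(S)$ is the least value of the left-hand side over all schedules. He showed that $g$ is supermodular, that $Q$ is the projection of a time-indexed relaxation of Dyer and Wolsey [5], and that the greedy algorithm optimizes over $Q$ in $O(n\log n)$ time. Goemans, Queyranne, Schulz, Skutella and Wang [9] later placed the worst-case gap of $Q$ between $e/(e-1)\approx1.5819$ and $1.6853$. Every inequality defining $Q$ is attained by a schedule, so no single supermodular polyhedron in these variables is a better relaxation. For identical parallel machines, Schulz and Skutella [14] obtained a relaxation with gap at most 2.

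We show that the gap can be made arbitrarily small by taking a convex hull of supermodular polyhedra, while the other features of $Q$ are retained. For $0<\varepsilon\le1$ we construct a $(1+\varepsilon)$-relaxation $Q_\varepsilon$ that is the projection of a time-indexed formulation with
$$2^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}\,n\log n \tag{1}$$
variables and constraints (Theorem 10). There may be exponentially many supermodular polyhedra in the hull. Nevertheless, the greedy algorithm and one shortest path computation optimize over $Q_\varepsilon$ within the bound (1) on the number of arithmetic operations. For any number of identical machines we get size and time $c(\varepsilon)\,n\log n$ (Theorem 11). We also prove, with no complexity assumption, that on one machine the factor depending on $\varepsilon$ must be at least $2^{\Omega(\varepsilon^{-1/3})}$ (Theorem 12). We know of no earlier formulation of polynomial size with gap $1+\varepsilon$ for these problems.

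Approximation schemes are due to Afrati et al. [1], with running time $O((m+1)^{\mathrm{poly}(1/\varepsilon)}n+n\log n)$ on $m$ identical machines, and to Epstein and Levin [6], with running time $f(\varepsilon)\,\mathrm{poly}(n)$ even on related machines. These schemes use the weights to restructure the instance, so they do not directly give one compact formulation that serves all objectives. Relaxations with gap $1+\varepsilon$ are known for other problems, such as knapsack [3] and makespan scheduling [17]. Lower bounds on formulations for the makespan appear in [16].

Geometric rounding, time stretching and the distinction between long and short jobs are taken from [1]. That work done long ago can be redone cheaply is an idea used in [1] and by Sitters [15]. The passage from paths to a linear program follows Balas [2] and Martin, Rardin and Campbell [11]. Our main step builds on the proof in [8], which writes $g$ as an integral over time of supermodular functions. We give every time period its own copy of the job variables and impose no consistency between the copies. The greedy algorithm is optimal in all periods at once, and this restores consistency. As a result the states of our network need not record which jobs have been processed.

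## 2 Supermodular relaxations

Fix a power of two $k\ge64$. For integers $a$ and $0\le b<k$, define the *grid point* $t_{ak+b}=2^a(1+b/k)$. *Period* $i\in\mathbb Z$ is the interval $[t_i,t_{i+1})$. Let $\Delta_i$ be its length and let $\eta_i=\Delta_i/k$. Then
$$\frac{t_i}{2k}<\Delta_i\le\frac{t_i}{k},\qquad \Delta_i\le\Delta_{i+1}\le2\Delta_i,\qquad \sum_{h\le i}\eta_h=\frac{t_{i+1}}k .$$
An instance is *regular* if all $p_j$ and $r_j$ are grid points and $p_j\le kr_j$. Let $\lambda=(1+1/k)^2$.

**Lemma 1.** *Every instance, on any number of identical machines, can be rounded to a regular instance whose polyhedron $P'$ satisfies $\lambda P\subseteq P'\subseteq P$.*

*Proof.* Round $p_j$ up to a grid point $p'_j$, and round $\max(r_j,p_j'/k)$ up to a grid point $r'_j$. The data only increase, so $P'\subseteq P$.

Given a schedule of the original instance, let the rounded job $j$ end at $\lambda C_j$ on the same machine. Since $\lambda p_j\ge(1+1/k)p'_j$, it fits inside $[\lambda(C_j-p_j),\lambda C_j]$ and starts no earlier than $\lambda r_j+p'_j/k$. This is at least $r'_j$, because $p'_j/k$ is itself a grid point. ∎

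Until Theorem 10 the instance is assumed to be regular. Let $H=k\log_2(2k)$ and $L=4H$, so that $t_{i+H}=2k\,t_i$. From $\eta_{i-H}>t_{i-H}/(2k^2)=4k\,t_{i-L}$ we get
$$2k\,t_{i-L}<\eta_h\qquad\text{for all }h\ge i-H. \tag{2}$$

In period $i$, job $j$ is *released* if $r_j\le t_i$. It is *short* if $p_j\le\Delta_i$, and *long* otherwise. It is *expired* if $r_j\le t_{i-L}/n$, and *active* if it is released but not expired. The expired jobs have total length at most $k\,t_{i-L}$. Let $A_i$ be the set of active jobs. Each job is active in at most $L+k\lceil\log_2n\rceil$ consecutive periods, the first of which begins at its release date.

A *calendar* $\pi$ assigns a triple $(b_i,v_i,c_i)$ to each period. The three numbers stand for the work in progress at time $t_i$, the short work started in the period, and the length of the long job started in the period. Period $i$ is *open* if $b_i<\Delta_i$, and *closed* otherwise. We require the following.

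- **(C1)** $b_i\in[0,kt_i]$ and $v_i\in[0,2\Delta_i]$ are multiples of $\eta_i$, and $c_i$ is 0 or a grid point in $(\Delta_i,kt_i]$. All three are 0 if $A_i=\emptyset$.
- **(C2)** $v_i=c_i=0$ if period $i$ is closed.
- **(C3)** $b_i+v_i+c_i\le\Delta_i+b_{i+1}+2\eta_i$.
- **(C4)** Among any $H$ consecutive periods, at least one is open.

There are finitely many calendars. An open period $h$ provides two *supplies* of machine time:

- a *common* supply of size $v_h+2\eta_h$, offered to the jobs that are released and short in period $h$;
- a *reserved* supply of size $c_h$, offered to the released jobs of length exactly $c_h$.

Closed periods provide nothing. An *allocation* distributes at most the size of each supply among the jobs to which it is offered, and gives each job $j$ at most $p_j$ in total.

The *window* $\omega_i$ of $\pi$ is its restriction to the periods $i-L,\dots,i$. Let $f_{\omega_i}(S)$ be the largest total amount that the jobs of $S\cap A_i$ can receive from the supplies in this window. Define
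$$g_\pi(S)=\sum_{j\in S}p_j(r_j+p_j)+\sum_i\Delta_i\big(p(S\cap A_i)-f_{\omega_i}(S)\big),$$
$$Q_\pi=\Big\{C:\sum_{j\in S}p_jC_j\ge g_\pi(S)\text{ for all }S\subseteq N\Big\},\qquad K=\operatorname{conv}\bigcup_\pi Q_\pi .$$
Each $Q_\pi$ has recession cone $\mathbb R^n_+$, so $K$ is a polyhedron with the same recession cone.

**Theorem 2.** *The completion time vector of any schedule belongs to $Q_\pi$ for some calendar $\pi$. Hence $P\subseteq K$.*

*Proof.* Let $\beta_i$ be the remaining length at time $t_i$ of the job that started before $t_i$ and is still running, or 0 if there is none. Let $\nu_i$ be the total length of the short jobs started in period $i$. At most one long job starts in period $i$. Let $c_i$ be its length, or 0 if there is none. Round $\beta_i$ and $\nu_i$ down to multiples $b_i$ and $v_i$ of $\eta_i$.

A job that starts before $t_{i+1}$ has $r_j\le t_i$, and thus $p_j\le kt_i$. Also $\nu_i\le2\Delta_i$. If $A_i=\emptyset$, then all released jobs are expired, and by (2) their total length is less than $\eta_i$. This proves (C1). Condition (C2) holds because nothing starts in period $i$ when $\beta_i\ge\Delta_i$. Condition (C3) follows from $\beta_i+\nu_i+c_i\le\Delta_i+\beta_{i+1}$ and $\eta_{i+1}\le2\eta_i$. If the periods $h,\dots,h+H-1$ were all closed, one job would run from before $t_h$ until $t_{h+H}=2kt_h$. This is impossible, as its length is at most $kt_h$. So (C4) holds.

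Now fix $i$. We claim that the supplies in $\omega_i$ can fully serve all the jobs started before $t_{i+1}$. A job started in a period $h\ge i-L$ uses a supply of period $h$. This leaves at least $\eta_h$ of every common supply unused. The jobs started before $t_{i-L}$ have total length at most $(k+1)t_{i-L}$. By (C4) there is an open period $h\in(i-H,i]$. By (2) these jobs are short in period $h$ and fit in the unused part of its common supply. This proves the claim.

Consequently $p(S\cap A_i)-f_{\omega_i}(S)$ is at most the total length of the jobs of $S$ that are released by $t_i$ but not started before $t_{i+1}$. A job $j$ started in period $s$ is counted only when $r_j\le t_i<t_s$. It therefore contributes at most $p_j(r_j+p_j)+p_j(t_s-r_j)\le p_jC_j$ to $g_\pi(S)$. ∎

**Lemma 3.** *For every window $\omega$, the function $f_\omega$ is submodular.*

*Proof.* Let $\omega$ end in period $i$. It is enough to consider subsets of $A_i$. Let $u(T)$ be the total size of the supplies that are offered to at least one job of $T$. This is a coverage function, so it is submodular. By the max-flow min-cut theorem,
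$$f_\omega(S)=\min_{T\subseteq S}\big(u(T)+p(S)-p(T)\big).$$
If $T$ and $T'$ attain the minimum for $S$ and $S'$, use $T\cup T'$ for $S\cup S'$ and $T\cap T'$ for $S\cap S'$. This gives $f_\omega(S\cup S')+f_\omega(S\cap S')\le f_\omega(S)+f_\omega(S')$. ∎

All the other terms in $g_\pi$ are modular, and we obtain:

**Theorem 4.** *For every calendar $\pi$, the function $g_\pi$ is supermodular.*

The greedy algorithm therefore applies to $Q_\pi$ (see [7]). Given $w\ge0$, let $\rho_j=w_j/p_j$ and number the jobs so that $\rho_1\ge\dots\ge\rho_n\ge\rho_{n+1}=0$. With $N_j=\{1,\dots,j\}$,
$$Z_\pi:=\min_{C\in Q_\pi}\sum_jw_jC_j=\sum_{j=1}^n(\rho_j-\rho_{j+1})\,g_\pi(N_j). \tag{3}$$

The *priority rule* is the following allocation. It treats the periods in increasing order. Each supply is handed to the jobs to which it is offered in order of index, and every job takes as much as it still needs, until the supply runs out.

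**Lemma 5.** *Apply the priority rule to any set of jobs, starting from any period and with any sizes for the common supplies. For all $j$ and $i$ simultaneously, it maximizes the amount that the jobs in $N_j$ receive from the periods up to $i$.*

*Proof.* The rule serves $N_j$ as if there were no other jobs. In period $h$, divide the released jobs of $N_j$ into queues: one queue for all the short jobs, and one for each length of long jobs. A supply is offered either to none of these jobs or to exactly the members of one queue. From one period to the next, queues only merge and gain newly released jobs.

Suppose a queue holds $q$ units of unserved work at the beginning of period $h$ and is offered $u$ units. Under any allocation it holds at least $\max(0,q-u)$ units afterwards, and under the priority rule equality holds. This expression is nondecreasing in $q$. By induction on $h$, the priority rule minimizes the unserved work in every queue after every period. ∎

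## 3 Equivalence with a time-indexed relaxation

We first represent calendars as paths. Let $i_0$ and $i_1$ be the first and the last period with an active job. Let $\Omega_i$ be the set of sequences of triples for the periods $i-L,\dots,i$ that satisfy every condition (C1)–(C4) involving only these periods.

Form a layered network whose arcs in layer $i$ are the elements of $\Omega_i$, for $i_0\le i\le i_1+L$. The tail of an arc is its first $L$ triples and the head is its last $L$ triples, both labelled with their periods. The source and the sink consist of zero triples. No condition involves more than $L$ consecutive periods, so the source-sink paths correspond to the calendars. If none of the periods $i-L,\dots,i$ has an active job, layer $i$ consists of one arc, and we contract it.

The formulation has a variable $x_\omega$ for each arc. For $\omega\in\Omega_i$, it also has a variable $y_{\omega j\sigma}\ge0$ for each supply $\sigma$ of $\omega$ and each job $j\in A_i$ to which $\sigma$ is offered. We write $|\sigma|$ for the size of $\sigma$.

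$$
(D_k)\qquad
\begin{aligned}
&x\text{ is a nonnegative source-sink flow of value }1,\\
&\sum_j y_{\omega j\sigma}\le|\sigma|\,x_\omega&&\text{for all }\omega,\sigma,\\
&\sum_\sigma y_{\omega j\sigma}\le p_j\,x_\omega&&\text{for all }\omega,j,\\
&C_j\ge r_j+p_j+\sum_{i:\,j\in A_i}\Delta_i\Big(1-\frac1{p_j}\sum_{\omega\in\Omega_i}\sum_\sigma y_{\omega j\sigma}\Big)&&\text{for all }j.
\end{aligned}
$$

In the running times, an arithmetic operation, a comparison and a rounding to the grid each count as one operation.

**Theorem 6.** *The projection of $(D_k)$ onto the variables $C$ is $K$. The system has $2^{O(k\log^2k)}n\log n$ variables and constraints, and the same number of operations suffices to minimize $\sum_jw_jC_j$ over it for any $w\ge0$.*

*Proof.* Fix $w\ge0$ and $\omega\in\Omega_i$. Let $z_j$ be the amount received by $j\in A_i$ in an allocation of the supplies of $\omega$, and let $z_j=0$ for $j\notin A_i$. Then
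$$\sum_j\rho_jz_j=\sum_j(\rho_j-\rho_{j+1})\,z(N_j)\le\sum_j(\rho_j-\rho_{j+1})f_\omega(N_j).$$
By Lemma 5, the priority rule applied to $A_i$ gives equality. Define the cost of the arc as
$$\kappa(\omega)=\Delta_i\sum_j(\rho_j-\rho_{j+1})\big(p(N_j\cap A_i)-f_\omega(N_j)\big).$$

For a fixed flow $x$, the variables $y$ of different arcs are independent, and those of $\omega$ range over $x_\omega$ times the set of allocations. Every layer carries one unit of flow. The minimum over $y$ and $C$ is therefore
$$\sum_jw_j(r_j+p_j)+\sum_\omega\kappa(\omega)x_\omega .$$
This is minimized by a path, and by (3) its value on the path of $\pi$ is $Z_\pi$. Thus $K$ and the projection have the same minimum for every $w\ge0$. Both are polyhedra with recession cone $\mathbb R^n_+$, so they are equal.

By (C1), a period has $k^{O(1)}$ possible triples, so $|\Omega_i|\le k^{O(L)}=2^{O(k\log^2k)}$. After contraction, both the number of layers and $\sum_i|A_i|$ are $O(n(L+k\log n))$. An arc of layer $i$ accounts for $O(L(|A_i|+1))$ variables and constraints. Once the jobs are sorted, the priority rule computes its cost in the same number of operations. A shortest path in an acyclic network is found in linear time. ∎

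## 4 Quality of the relaxation

Fix $w\ge0$ and a calendar $\pi$. We will construct a schedule whose cost is close to $Z_\pi$.

Enlarge the common supply of every open period $h$ to $v_h+3\eta_h$. Then run the priority rule once, on all the jobs and on all periods from $i_0$ on. Let $\xi_{jh}$ be the fraction of job $j$ served in period $h$.

**Lemma 7.** *Every job is fully served, and*
$$\sum_jw_j\Big(p_j+\sum_h\xi_{jh}t_h\Big)\le Z_\pi .$$

*Proof.* Let $S$ be one of the sets $N_j$. Let $q_i(S)$ be the work left unserved after period $i$ among the jobs of $S$ released by $t_i$.

One possible allocation gives $f_{\omega_i}(S)$ units to $S\cap A_i$ from the original supplies. In addition, it serves all the expired jobs from the extra $\eta_h$ units of an open period $h\in(i-H,i]$. This is possible by (C4) and (2). Lemma 5 now gives
$$q_i(S)\le p(S\cap A_i)-f_{\omega_i}(S).$$
In particular, no work is left after period $i_1+1$.

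A unit of job $j$ served in period $h$ is counted in $q_i$ exactly when $r_j\le t_i<t_h$. Hence
$$\sum_{j\in S}p_j\Big(p_j+\sum_h\xi_{jh}t_h\Big)=\sum_{j\in S}p_j(r_j+p_j)+\sum_i\Delta_i\,q_i(S)\le g_\pi(S).$$
Adding these inequalities with the nonnegative multipliers of (3) proves the lemma. ∎

A job that is long in period $h$ was long in all earlier periods. By induction, a reserved supply is therefore either unused or given entirely to one job, which it completes. Only the jobs served by common supplies can be split. We round them one binary digit at a time, following Lovász, Spencer and Vesztergombi [10].

**Lemma 8.** *Each job $j$ can be assigned to a period $\varphi(j)$ with $\xi_{j\varphi(j)}>0$ so that $\sum_jw_jt_{\varphi(j)}\le\sum_{j,h}w_j\xi_{jh}t_h$ and, for all $i$,*
$$\Big|\sum_{j:\,\varphi(j)\le i}p_j-\sum_jp_j\sum_{h\le i}\xi_{jh}\Big|\le2\Delta_i .$$

*Proof.* Call a pair $(j,h)$ a *piece* if job $j$ receives a positive amount from the common supply of period $h$. Number the pieces in the order in which the priority rule creates them. A job with a piece in a period up to $i$ has length at most $\Delta_i$.

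Two jobs $j\neq j'$ cannot have pieces in the order $j,j',j,j'$. Indeed, at the second of these pieces $j$ is released, short and unfinished, so $j'<j$. In the same way the third piece shows that $j<j'$.

Choose $D$ so that $2^D$ is at least the number of pieces. For every piece except the first of its job, round $\xi_{jh}$ down to a multiple of $2^{-D}$ and add the difference to the job's first piece. The cost $\sum w_j\xi_{jh}t_h$ does not increase, and the work in the periods up to $i$ changes by at most $\Delta_i$.

Now take $d=D,\dots,1$ in turn, all values being multiples of $2^{-d}$. Each job has an even number of pieces whose value is an odd multiple of $2^{-d}$. Pair these pieces consecutively. To a pair of job $j$ at positions $a<b$, attach the interval $[a,b)$ with weight $p_j$. By the previous observation, any two intervals are disjoint or nested.

Give signs to the intervals from the outermost to the innermost. Each interval gets the sign opposite to the signed sum of the weights of the intervals that properly contain it, or either sign if this sum is 0. By induction along a chain, the signed sum over the intervals containing any given position is at most their largest weight in absolute value.

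For each pair, with sign $s=\pm1$, add $s2^{-d}$ to the value at $a$ and subtract it from the value at $b$. The values stay nonnegative and become multiples of $2^{-(d-1)}$. The work in the periods up to $i$ changes by $2^{-d}$ times the signed sum at the last position in these periods, so by at most $2^{-d}\Delta_i$. Reversing all signs reverses the change in cost, so we may assume that the cost does not increase.

In the end every value is 0 or 1, which defines $\varphi$. The total change is at most $\Delta_i+\sum_{d\ge1}2^{-d}\Delta_i=2\Delta_i$. ∎

**Lemma 9.** *There is a schedule of cost at most $(1+13/k)Z_\pi$.*

*Proof.* The jobs with $\varphi(j)=h$ form *batch* $h$. They are all released by $t_h$. A nonempty batch belongs to an open period. It consists of at most one long job, of length $c_h$, and of short jobs of some total length $a_h$. Applying Lemma 8 to $h-1$ and to $i$, we get for all $h\le i$
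$$\sum_{\ell=h}^ia_\ell\le\sum_{\ell=h}^i(v_\ell+3\eta_\ell)+4\Delta_i .$$
Summing (C3) gives
$$\sum_{\ell=h}^{i-1}(v_\ell+c_\ell)\le t_i-t_h+b_i+2\sum_{\ell<i}\eta_\ell. \tag{4}$$

Process the batches in order, with the long job last in its batch. Start every job $j$ as early as possible, but not before $t_{\varphi(j)}$.

Let $\varphi(j)=i$. Among $j$ and its predecessors, consider the last job that starts exactly at the beginning of its own period, and call that period $h$. The machine is busy from $t_h$ until $j$ starts. Therefore
$$C_j-p_j\le t_h+\sum_{\ell=h}^ia_\ell+\sum_{\ell=h}^{i-1}c_\ell\le t_i+b_i+v_i+4\Delta_i+\frac{5t_{i+1}}k .$$
Period $i$ is open, so $b_i+v_i\le3\Delta_i$, and the right-hand side is at most $(1+13/k)t_i$. The result now follows from Lemmas 7 and 8. ∎

We now drop the assumption that the instance is regular.

**Theorem 10.** *For every instance of $1|r_j|\sum_jw_jC_j$ and every $0<\varepsilon\le1$, there is a polyhedron $Q_\varepsilon$, independent of the weights, such that*
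$$(1+\varepsilon)\,Q_\varepsilon\subseteq P\subseteq Q_\varepsilon$$
*and the following hold.*

1. *$Q_\varepsilon$ is the convex hull of finitely many polyhedra that are supermodular in the variables $p'_jC_j$, where $p'_j$ is the rounded length of job $j$.*
2. *$Q_\varepsilon$ is the projection of a time-indexed system with $2^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}n\log n$ variables and constraints.*
3. *For any $w\ge0$, the same number of operations suffices to minimize $\sum_jw_jC_j$ over $Q_\varepsilon$.*

*Proof.* Let $k$ be the smallest power of two with $k\ge40/\varepsilon$. Construct $K$ for the rounded instance of Lemma 1, and let $Q_\varepsilon=K/\lambda$. Lemma 1 and Theorem 2 give $\lambda P\subseteq P'\subseteq K$, that is, $P\subseteq Q_\varepsilon$.

The polyhedron $P'$ is defined by inequalities $\sum_jw_jC_j\ge b$ with $w\ge0$. Lemma 9 therefore implies $(1+13/k)K\subseteq P'\subseteq P$. Finally,
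$$\lambda(1+13/k)\le e^{15/k}\le1+\varepsilon .$$
The three properties follow from Theorems 4 and 6. ∎

The proofs are constructive. In the priority rule, work is carried over from period $i$ only when $A_i\neq\emptyset$, so idle stretches can be skipped. A schedule whose cost is within $1+\varepsilon$ of the lower bound is thus found in additional time polynomial in $n$ and $1/\varepsilon$. The polyhedron $Q_\varepsilon$ need not be contained in $Q$, but $Q_\varepsilon\cap Q$ is also a $(1+\varepsilon)$-relaxation.

## 5 Additional results

Theorem 10 extends to parallel machines. The constant becomes much larger, but it does not depend on the number of machines.

**Theorem 11.** *For every $0<\varepsilon\le1$ there is a constant $c(\varepsilon)$ such that Theorem 10 holds for nonpreemptive scheduling with release dates on any number $m$ of identical machines, with size and running time at most $c(\varepsilon)\,n\log n$.*

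*Proof.* Choose $k$ as before and apply Lemma 1. We make two changes to the definitions. First, a job is now short in period $i$ if $p_j\le\eta_i$. Second, $c_i$ becomes a multiset of at most $k$ grid points in $(\eta_i,kt_i]$, whose elements other than one largest have sum at most $\Delta_i$. Each element provides its own reserved supply. In the equations and inequalities, $c_i$ stands for the sum of the elements.

Of the long jobs started on a machine in period $i$, all but the last end in that period. So the proof of Theorem 2 applies to each machine separately and gives it a calendar. Let $W$, which depends only on $k$, be an upper bound on $|\Omega_i|$. Set
$$B=WH+1,\qquad R=\max\{1,\lfloor m/(kB)\rfloor\},\qquad s=\lceil m/R\rceil\le2kB .$$

A *plan* $\pi$ is a multiset of $s$ calendars. It provides $R$ copies of every supply of each of its calendars. If $R>1$, it also provides *spare* supplies: for each $i$ and each $\omega\in\Omega_i$, it provides $R$ copies of the supplies of the last period of $\omega$. Define $g_\pi$, $Q_\pi$ and $K$ from these supplies as before. Lemmas 3 and 5 and Theorem 4 hold with the same proofs.

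Plans are represented by paths in a network whose nodes and arcs are multisets of $s$ nodes or arcs from one layer of the calendar network. It has at most $W^s$ arcs per layer. The $R$ copies of a supply can be pooled into one supply in $(D_k)$. Theorem 6 therefore holds with the bound $c(\varepsilon)\,n\log n$.

To see that $P'\subseteq K$, note that the $m$ calendars of a schedule form an integral flow $F$ of value $m$ in the calendar network. If $R=1$, they form a plan. Otherwise, by the integrality of network flows, $(s/m)F$ can be rounded to an integral flow $F'$ of value $s$ with $F'_\omega\ge\lfloor F_\omega/R\rfloor$ on every arc. Decomposing $F'$ into paths gives a plan. Since $R(F'_\omega+1)\ge F_\omega$, its supplies, including the spare ones, contain those of the $m$ machines in every period. The end of the proof of Theorem 2 then shows that the schedule lies in $Q_\pi$.

Conversely, fix a plan and $w\ge0$. Enlarge each common supply of period $h$ by $\eta_h$ and run the priority rule. Lemma 7 holds with the same proof. In place of Lemma 8, assign each job to the first supply that serves it. This does not increase $\sum w_j\xi_{jh}t_h$. A common supply leaves unfinished at most one of the jobs it serves, so the jobs assigned to it have total length at most $v_h+4\eta_h$.

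Give a machine to each of the $Rs$ copies of calendars. Process its batches as in Lemma 9, with the longest job last in each batch. By (4), a job of batch $i$ starts no later than
$$t_i+b_i+v_i+\Delta_i+6t_{i+1}/k\le(1+13/k)t_i .$$
If $R>1$, the spare supplies of period $i$ form at most $WR$ batches. Start each of these at $t_i$ on a separate machine, again with the longest job last. Its jobs start by $t_i+4\Delta_i$ and end by $2kt_i=t_{i+H}$. Hence $WHR$ machines are enough for all the spare batches.

We have a schedule of cost at most $(1+13/k)Z_\pi$ on $m+m'$ machines, where $0\le m'\le BR\le m/k$ if $R>1$, and $m'=0$ if $R=1$. Take the $2m'$ machines with the smallest costs, which carry at most a fraction $2/k$ of the total. Pair them up and merge each pair into one machine, sequencing the jobs in order of completion time. Job $j$ and its predecessors are then released by $C_j$ and have total length at most $2C_j$, so $j$ ends by $3C_j$. The total cost grows by a factor of at most $1+4/k$. Since $\lambda(1+13/k)(1+4/k)\le e^{19/k}\le1+\varepsilon$, we conclude as in Theorem 10. ∎

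Our last result shows that the size must be exponential in a power of $1/\varepsilon$. We use the following theorem of Braun and Pokutta [4, Theorems 2.8 and 3.1], which strengthens a theorem of Rothvoss [13]. For even $d$, let $M$ range over the perfect matchings of the complete graph on $\{1,\dots,d\}$, and let $U$ range over the node sets of odd size. Let $\delta(U)$ be the set of edges with exactly one end in $U$. Then the matrix with entries $|M\cap\delta(U)|-\frac12$ has nonnegative rank $2^{\Omega(d)}$.

**Theorem 12.** *For every sufficiently small $\varepsilon>0$ there is a one-machine instance with $O(\varepsilon^{-2/3})$ jobs such that every linear system projecting onto a $(1+\varepsilon)$-relaxation of $P$ has $2^{\Omega(\varepsilon^{-1/3})}$ inequalities.*

*Proof.* Let $d$ be even and $T=20d^2$. The *main jobs* are released at time 0. There is one of length $d+j$ and one of length $9d-j$ for each $j=1,\dots,d$, and there are $d/2$ of length $20d$. Their total length is $T$.

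For each integer $u=1,\dots,T$ there is also a *probe*, released at time $u$, whose completion time we denote by $X_u$. For now the probes have length 0, so a probe may be placed at any time after its release that is not interior to a main job. Let $P_0$ be the polyhedron of this instance.

Divide $[0,T)$ into $d$ *frames* of length $20d$. A time in frame $i$ is *admissible* if its offset from the beginning of the frame is $0$, $d+i$, $10d$, or $11d+j$ for some $j\in\{1,\dots,d\}$. For an odd set $U$ and an integer $0<u<T$, define $\gamma_u$ as follows:

- $\gamma_u=1/d$ if $u$ is not admissible;
- $\gamma_u=1/(9d-j)$ if $u$ has offset $11d+j$ in frame $i$ and exactly one of $i,j$ is in $U$;
- $\gamma_u=0$ otherwise.

With the sums over $j$ taken over the main jobs, let
$$
\begin{aligned}
\Phi_U={}&\sum_{u=1}^{T-1}\gamma_u(X_{u+1}-X_u)+\sum_{i=1}^d(X_{20di}-20di)\\
&+\frac1d\Big[\sum_{u=1}^T(X_u-u)-\sum_j\binom{p_j}2\Big]+\frac{21}d\Big[\sum_jp_jC_j-\frac12\Big(T^2+\sum_jp_j^2\Big)\Big].
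\end{aligned}
$$
Since $0\le\gamma_u\le1/d$, every completion time has a nonnegative coefficient. The constant term is $-\Lambda$, where $\Lambda=\Theta(d^3)$ does not depend on $U$.

We claim that $\Phi_U\ge1$ on $P_0$. As the coefficients are nonnegative, we may round all times in a schedule down to integers and then move each probe to its earliest feasible time. Then $X_u$ is nondecreasing in $u$, and the first two terms are nonnegative. Let the last main job end at $T+I$.

A main job delays the probes released in its interior by a total of $\binom{p_j}2$, except that there are no probes after time $T$. At most $I$ delays are missing for this reason, each smaller than $20d$. So the third term is at least $-20I$. Removing the idle time makes the last bracket 0 and advances the last job, whose length exceeds $d$, by $I$. So the fourth term is at least $21I$. This proves the claim when $I\ge1$.

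Suppose that $I=0$. The last two terms are then 0. Moreover, $X_{u+1}-X_u$ is the length of the main job starting at $u$, or 0 if there is none. If a main job starts at an inadmissible time, the first term exceeds 1. If a main job crosses the end of a frame, the second term is at least 1.

Otherwise each frame is exactly filled by main jobs with admissible starting times. Suppose frame $i$ is not filled by one job of length $20d$. All other lengths lie in $(d,2d]\cup[8d,9d)$. Checking which offsets can be reached, one job at a time, shows that its jobs end at the offsets $d+i$, $10d$, $11d+j$ and $20d$ for some $j$. Their lengths are thus
$$d+i,\quad 9d-i,\quad d+j,\quad 9d-j,$$
and $j\ne i$. Every job is used exactly once, so these pairs $\{i,j\}$ form a perfect matching $M$. Then $\Phi_U=|M\cap\delta(U)|\ge1$, and the claim is proved.

Every perfect matching arises in this way. For each of its edges $\{i,j\}$, fill frame $i$ as above and fill frame $j$ with a job of length $20d$.

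Let $K_0$ be a $(1+3\varepsilon)$-relaxation of $P_0$, and let $d$ be the largest even integer with $6\varepsilon(\Lambda+1)\le1$. Then $d=\Theta(\varepsilon^{-1/3})$. On $K_0$ we have
$$\Phi_U+\Lambda\ge\frac{\Lambda+1}{1+3\varepsilon}\ge\Lambda+\frac12 .$$
Thus the inequalities $\Phi_U\ge\frac12$ are valid for $K_0$. The schedules of the perfect matchings lie in $K_0$ and have slacks $|M\cap\delta(U)|-\frac12$.

Suppose $K_0$ is the projection of a system with $q$ inequalities. By Farkas' lemma, each slack is a nonnegative constant plus a nonnegative combination of the slacks of these $q$ inequalities, with coefficients depending only on $U$. This is the argument of Yannakakis [18]. The matrix therefore has nonnegative rank at most $q+1$, and $q=2^{\Omega(d)}$.

Finally, give each probe the length $\varepsilon/T$, and let $P$ be the resulting polyhedron. Clearly $P\subseteq P_0$. Inserting these lengths into a schedule delays every job by at most $\varepsilon$, and all completion times are at least 1. Hence $(1+\varepsilon)P_0\subseteq P$. A $(1+\varepsilon)$-relaxation of $P$, divided by $1+\varepsilon$, is then a $(1+\varepsilon)^2$-relaxation of $P_0$, and so also a $(1+3\varepsilon)$-relaxation. The instance has $O(d^2)$ jobs. ∎

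On one machine, the logarithm of the best possible factor in (1) thus lies between $\Omega(\varepsilon^{-1/3})$ and $\tilde O(\varepsilon^{-1})$. We leave the exact exponent open.
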